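# How Much Cooperation Survives Private Information Between Competing Service Providers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A mobile network operator (MNO) may lease a block of spectrum to a virtual operator (MVNO), after which the two compete in access fees. We study this negotiation when each provider privately knows a one-dimensional strength. The strengths are independent and become known before the fees are set. Competition makes the values interdependent: spectrum is worth more to a stronger provider, and less against a stronger rival.

For such values, assuming that they coincide at equal strengths and that this common value is nondecreasing, we define an intensity of rivalry $\eta\in[0,1]$. We prove that optimal voluntary bargaining without subsidy secures at least a fraction $(1+\eta)/2$ of the complete-information gain. This holds for all bounded priors and for nonlinear values, and it is best possible for every $\eta$. The case $\eta=0$ extends the recent one-half theorem for bilateral trade from private values to competitors. The case $\eta=1$ includes every covered Hotelling market with a smooth positive log-concave density, where a fixed reservation fee is fully efficient.

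In the linear outside-option market of Chen, Sarkar and Lotfi, with private costs, fixed spectrum and interior price equilibria, the exact worst case is about $0.85$. If a provider's value is ordered only relative to its value against an equal rival, the exact guarantee is $1/4$. If values may rise with the rival's strength, however slightly, there is no positive guarantee.

## 1 Introduction

### 1.1 Motivation and Overview

An MNO and an MVNO cooperate when they agree on who uses a block of spectrum, and compete when they sell plans to end users (EUs). The best agreement depends on which service provider (SP) is stronger. Each SP knows more about its own costs and prospects than the other does, and can misrepresent them to obtain better terms.

Between an ordinary buyer and seller, private information generally prevents efficient trade [3], and it can destroy half of the gains [5]. Competitors are different, because what one will pay for spectrum depends on what the other knows. We determine how this changes the worst-case loss.

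### 1.2 Relation with the Complete-Information Analysis

Chen, Sarkar and Lotfi [1], continuing [2], let the two SPs bargain over spectrum and then set access fees separately. When every EU must subscribe, the outcome is collusive: the SPs acquire as little spectrum as permitted, and the more popular one uses all of it. Those authors then ask whether an outside option for the EUs deters collusion. All parameters are common knowledge in their model, so any available gain from cooperation is realized.

We keep their order of moves, make the strengths private during the negotiation, and take disagreement to mean that no lease is signed. The outside option then has a new role. Without it, private information does not obstruct the collusive agreement at all. With it, part of the gain can be lost.

### 1.3 Positioning vis-a-vis the State-of-the-Art

For independent *private* values, Deng et al. [4] proved that a constant fraction of the gains from trade is attainable. Liu et al. [5] found the sharp constant $1/2$. It was extended to matching markets in [6], [7] and to multidimensional types in [8]. In these works no agent's value depends on another's information, so they do not cover competitors.

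The closest work is that of Bei et al. [6]. They randomly contract the efficient trade region in rank space according to a Beta law, and derive the exact tradeoff between subsidy and efficiency. We use their contraction, and extremal priors of the kind in [5], [6]. Rescaling the rank of only one party is an idea from [4].

With *interdependent* values, trade can collapse [10]. Fieseler, Kittsteiner and Moldovanu [9] studied when exact efficiency is possible, and showed that it is easier when values decrease in the other party's signal. Our Theorem 2 is an instance of that phenomenon. Dobzinski et al. [11] approximate total welfare, which gives no guarantee on the gains from trade. Sales of an input by a third party to competing firms are studied in [12], [13]. We know of no earlier sharp guarantee on the gains from trade between competitors.

### 1.4 Contribution

Section 2 treats the covered market with a smooth positive log-concave density of EUs and distinct transaction costs. We show that each equilibrium profit is convex in the quality gap (Theorem 1). It follows that one fixed fee, independent of the priors, implements the efficient agreement (Theorem 2).

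Section 3 contains the main result (Theorem 3). Under the monotonicity conditions of Definition 2, the worst-case fraction of the gain that survives private information is exactly $(1+\eta)/2$. The proof mixes one-sided and two-sided contractions in a proportion set by $\eta$, and a new nonlinear example matches the bound. For linear values we obtain a larger exact constant (Theorem 4), which is a rescaling of the Beta coefficient of [6].

Section 4 weakens the monotonicity conditions in three ways, and obtains the exact guarantees $1/2$, $1/4$ and $0$ (Theorem 5).

## 2 Base Case

### 2.1 Model

The MNO, SP$_L$, acquires $I_L\ge L_0>0$ units of spectrum at an increasing cost. The MVNO, SP$_F$, uses the fraction $a=I_F/I_L$. The *strength* $v_i$ of SP$_i$ is the EUs' prior preference for it minus its transaction cost. Its *margin* $m_i\ge0$ is its access fee minus that cost. Put $\Delta=v_L-v_F$.

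A unit mass of EUs is spread over $[0,1]$ with distribution function $\Phi$. Its density $\phi$ is positive, twice differentiable and log-concave on $[0,1]$. As in [1], the EU at $x$ has utilities
$$u_L(x)=v_L-m_L-ax,\qquad u_F(x)=v_F-m_F-(1-a)(1-x).$$
In this section every EU subscribes. Thus SP$_L$ serves $n_L=\Phi(z-m_L+m_F)$, where $z=\Delta+1-a$, and SP$_F$ serves the rest.

- **Stage 1:** Each SP knows only its own strength. They negotiate a lease and a lump-sum payment. If they disagree, $a=0$.
- **Stage 2:** The strengths become known, and the SPs choose their margins individually.
- **Stage 3:** The EUs subscribe.

The timing reflects that spectrum contracts are signed well before access fees settle. The Stage 1 payment cannot depend on anything learned later.

Let $V_i(v,v')$ be the *value of the block* to SP$_i$ when its strength is $v$ and its rival's is $v'$. This is its Stage 2 profit when it holds the whole block, minus its profit when the rival does. Leasing the block changes the two profits by
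$$g_F=V_F(v_F,v_L),\qquad g_L=-V_L(v_L,v_F).$$

The strengths are independent and lie in a compact interval $J$. We write $v_F=Q_F(q)$ and $v_L=Q_L(r)$, where the *ranks* $q,r$ are independent and uniform on $(0,1]$. Here $Q_F$ is nonincreasing, $Q_L$ is nondecreasing, and both are left-continuous. Every pair of priors has this form, including priors with atoms. Small ranks are those most eager for a lease.

**Definition 1.** A *mechanism* assigns to the reported ranks a measurable probability $\chi(q,r)$ of leasing the whole block, and a bounded measurable payment, of either sign, from SP$_F$ to SP$_L$. It is *feasible* if truthful reporting is a Bayesian equilibrium in which every rank of each SP has a nonnegative expected gain over disagreement. The first-best and second-best gains are
$$FB=\mathbb E\,(g_F+g_L)^+,\qquad SB=\sup_{\text{feasible}}\mathbb E\,[\chi\,(g_F+g_L)].$$

Money moves only between the two SPs. Worst-case ratios $SB/FB$ are taken over instances with $FB>0$.

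### 2.2 Properties of the Stage 2 payoffs

**Theorem 1.** *For every $z\in\mathbb R$, Stage 2 has a unique pure equilibrium. Its profits $\pi_L(z)$ and $\pi_F(z)$ are convex in $z$. They equal $(z-1,0)$ for all sufficiently large $z$, and $(0,-z)$ for all sufficiently negative $z$.*

The proof is in Appendix A. Existence and uniqueness are standard (see [15]); the property we need is convexity.

The joint profit is therefore convex in $a$, and depends on $I_L$ only through the acquisition cost. Hence $I_L=L_0$ together with some $a\in\{0,1\}$ is optimal. So $FB$ is the expected complete-information gain even when partial leases are allowed.

### 2.3 Characterizing the efficient agreement

**Theorem 2.** *There are constants $\Delta^*$ and $s^*$, depending only on $\phi$, with the following property. Let the SPs announce their strengths, and lease the block at the fee $s^*$ exactly when the announced difference is at most $\Delta^*$. At every pair of strengths, truthful announcements are mutual best responses, neither SP falls below its disagreement payoff, and the joint profit is maximized. In particular $SB=FB$.*

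*Proof.* By Theorem 1, $V_L=\pi_L(\Delta+1)-\pi_L(\Delta)$ is continuous and nondecreasing in $\Delta$, with limits $0$ and $1$. Likewise $V_F=\pi_F(\Delta)-\pi_F(\Delta+1)$ is continuous and nonincreasing, with limits $1$ and $0$. So they share a value $s^*$ at some $\Delta^*$.

If $\Delta\le\Delta^*$, then $V_L\le s^*\le V_F$, and both SPs weakly prefer the lease at this fee. Otherwise both weakly prefer no lease. Truthful announcements thus give each SP the better of the only two available outcomes. ∎

For uniformly distributed EUs, $\Delta^*=0$ and $s^*=1/3$.

## 3 EUs with Outside Option

Theorem 2 works because the value of the block at a tie is a constant. With an outside option the levels of the strengths matter, and two strong SPs may value the block more than two weak ones. We now fix $I_L$ and work directly with bounded Borel functions $V_L,V_F$ on $J^2$.

### 3.1 The guarantee

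**Definition 2.** The values have *rivalry of intensity* $\eta\in[0,1]$ if, for $i=L,F$:

- **(R1)** $V_i(v,v')$ is nondecreasing in $v$;
- **(R2)** $V_L(v,v)=V_F(v,v)=\tau(v)$, where the *tie value* $\tau$ is nondecreasing;
- **(R3)** $(1-\eta)V_i(v,v')+\eta\,\tau(v')$ is nonincreasing in $v'$.

For $\eta<1$, (R3) says that a rival's strength lowers an SP's value at least $\eta/(1-\eta)$ times as fast as it raises the tie value. Private values $V_i=v$ have intensity $0$, and linear values $V_i=v-\eta v'$ have intensity $\eta$. The base case has intensity $1$ after $v_L$ is shifted by $\Delta^*$. No separability or smoothness is required.

**Theorem 3.** *Let $\eta\in[0,1]$. If the values have rivalry of intensity $\eta$, then for all independent priors on $J$,*
$$SB\ \ge\ \frac{1+\eta}{2}\,FB .$$
*The infimum of $SB/FB$ over all such values and priors equals $(1+\eta)/2$.*

The guarantee is proved in Appendix B and its tightness in Appendix C. We split the values into a part that is linear in the two tie values and a nonnegative remainder. Our bound for the two-sided contraction of [6] has slack on the first part, but credits only half of the remainder. Contracting one rank at a time keeps more of the remainder. A suitable mixture secures $(1+\eta)/2$ of both parts.

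When the remainder vanishes, the guarantee is larger. For $0\le\alpha<1$ and $0\le\eta<1$, let
$$B_\alpha=\int_0^1\frac{du}{u^\alpha(1-u)^\alpha},\qquad 
\varrho(\eta)=\inf_{0\le\alpha<1/(1+\eta)}\ \frac1{(1-(1+\eta)\alpha)\,B_\alpha}.$$

**Theorem 4.** *Let $J$ be nondegenerate and $V_i(v,v')=C_0+C_1(v-\eta v')$, with $C_1>0$ and $0\le\eta<1$. The infimum of $SB/FB$ over independent priors on $J$ is $\varrho(\eta)$, and $\varrho(\eta)<1$.*

### 3.2 Two markets with an outside option

**Common access fee.** Take uniformly distributed EUs, equal prior preferences, and private transaction costs $c_i$, with strengths $v_i=-c_i$. At access fees $p_L,p_F$, the subscriptions are
$$\tilde n_L=n_L+\mu\big(k-p_L+b(I_L-I_F)\big),\qquad \tilde n_F=n_F+\mu\big(k-p_F+bI_F\big),$$
where $\mu>0$ and $b\ge0$. The market of [1, Section 3] is the case $\mu=1$. As in [1], we restrict attention to interior outcomes: we assume that Stage 2 is at its interior equilibrium for all leases and all strengths in $J$.

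**Corollary 1.** *In this market, for nondegenerate $J$, the worst case of $SB/FB$ over independent priors is exactly*
$$\varrho\!\left(\frac{1+\mu}{2(1+\mu)^2-1}\right)<1 .$$

**Separate plans.** Take the base case with $\phi$ symmetric about $1/2$, and give each SP an exclusive customer base of mass $\mu>0$ with its own plan. An EU in that base subscribes at margin $m$ if $v_i+\gamma a_i+\varepsilon\ge m$. Here $a_i$ is the SP's share of the spectrum and $\gamma\ge0$. The taste $\varepsilon$ has an arbitrary distribution with finite mean, the same for both SPs. Let $c\ge0$ be a lower bound on the slope of $\pi_L(\Delta+1)-\pi_L(\Delta)$ for $\Delta\in J-J$.

**Corollary 2.** *In this market, for all independent priors,*
$$SB\ge\Big(1-\frac{\mu}{2(c+\mu)}\Big)FB .$$

So at most half of the gain is lost, whatever the exclusive demand curve is. If $c>0$, the fraction lost tends to zero with $\mu$, uniformly over priors and demand curves. For uniform $\phi$ and $J$ of length at most $1$, one may take $c=2/9$. Both corollaries are proved in Appendix D.

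### 3.3 Numerical results

The table evaluates the two formulas to two decimals. The column $\eta=2/7$ corresponds to $\mu=1$ in Corollary 1, so in that market the worst-case loss is about $15\%$ of the gain.

| $\eta$ | $0$ | $0.1$ | $2/7$ | $0.5$ |
|---|---|---|---|---|
| All values, $(1+\eta)/2$ | 0.50 | 0.55 | 0.64 | 0.75 |
| Linear values, $\varrho(\eta)$ | 0.50 | 0.70 | 0.85 | 0.94 |

## 4 Generalization: Weaker Forms of Rivalry

We now ask which parts of Definition 2 are needed for a constant guarantee.

**Theorem 5.** *Let the priors be independent.*

1. *Suppose only that each $V_i(v,v')$ is nondecreasing in $v$ and nonincreasing in $v'$. Then $SB\ge FB/2$.*
2. *Suppose that (R1) and (R2) hold, that $V_i(v,v')\ge\tau(v)$ for $v'<v$, and that $V_i(v,v')\le\tau(v)$ for $v'>v$. Then $SB\ge FB/4$.*
3. *Let $J=[0,1]$ and $V_i(v,v')=v+\delta v'$, with $0<\delta<1$. Then the infimum of $SB/FB$ over priors is $0$.*

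*The constants in (1) and (2) are best possible for their classes.*

Part (1) places no condition on the ties, so the SPs may be asymmetric. Part (2) only compares weaker and stronger rivals with an equal rival. Part (3) shows that the one-half guarantee for private values fails completely under an arbitrarily small interdependence of the opposite sign. The proofs are in Appendices B and C.

## 5 Conclusions and Future Research

Under Definition 2, more intense competition raises the share of the gain from cooperation that bargaining can guarantee, from one half to all of it. In the covered Hotelling market, a regulator cannot count on private information to obstruct the collusive lease.

Our results use one-dimensional strengths that become known before pricing. Rivalry is an assumption, which we have verified for the markets above and do not claim for every demand system. Open directions include strengths that remain private during pricing, more than two SPs, and joint choice of $I_L$ in the presence of an outside option.

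## Appendix A: Proof of Theorem 1

On $[0,1]$ put $\omega=(1/\phi)'$ and
$$A_L=(\Phi/\phi)'=1+\Phi\omega,\qquad A_F=-\big((1-\Phi)/\phi\big)'=1-(1-\Phi)\omega .$$
A log-concave density has log-concave $\Phi$ and $1-\Phi$ [14], so $A_L,A_F\ge0$. Also $1/\phi=e^{-\log\phi}$ is convex, so $\omega'\ge0$. The function $Z(x)=x+(2\Phi(x)-1)/\phi(x)$ satisfies $Z'=1+A_L+A_F\ge1$.

Each profit is log-concave in the SP's own margin, so local optimality implies global optimality. There are three cases.

- If the indifferent EU is at $x\in(0,1)$, the first-order conditions give $m_L=\Phi(x)/\phi(x)$ and $m_F=(1-\Phi(x))/\phi(x)$. This is an equilibrium exactly when $z=Z(x)$.
- If SP$_L$ serves everyone, then $m_L=z-1+m_F$, since otherwise it could raise its margin. Also $m_F=0$, since otherwise SP$_F$ could undercut. This is an equilibrium exactly when $(z-1)\phi(1)\ge1$, that is, $z\ge Z(1)$.
- Similarly, SP$_F$ serves everyone exactly when $z\le Z(0)$, with $m_L=0$ and $m_F=-z$.

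The cases partition $\mathbb R$, and the profits are continuous across them.

In the first case $\pi_L=\Phi^2/\phi$, so
$$\frac{d\pi_L}{dz}=\frac{\Phi\,(1+A_L)}{1+A_L+A_F}\in[0,1].$$
The derivative of this expression with respect to $x$ is
$$\frac{2\phi\,(1+A_L+A_LA_F)+\Phi(2-\Phi)\,\omega'}{(1+A_L+A_F)^2}>0 .$$
The slope of $\pi_L$ is $0$ below $Z(0)$ and $1$ above $Z(1)$. Hence $\pi_L$ is convex on $\mathbb R$. Reflecting the interval gives the same for $\pi_F$. ∎

## Appendix B: Proofs of the Guarantees

### B.1 Threshold rules

Assume (R1), and regard $g_F,g_L$ as functions of $(q,r)$. A Borel set $E\subseteq(0,1]^2$ is a *down-set* if it is closed under lowering either rank. Let $\bar q_E(r)$ and $\bar r_E(q)$ be the suprema of its rows and columns, taken to be zero for empty ones.

The *threshold rule* of $E$ leases the block on $E$. When it does, SP$_F$ pays $g_F(\bar q_E(r),r)$ and SP$_L$ pays $g_L(q,\bar r_E(q))$ into an auxiliary account. Payments may be negative. By (R1), whatever the rival's rank, truthful reporting is optimal and yields a nonnegative gain. The same holds for a lottery over threshold rules.

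For such a lottery and a bounded Borel function $w$, define the positive linear functionals
$$G(w)=\mathbb E\int_E w,\qquad P_F(w)=\mathbb E\int_0^1\bar q_E(r)\,w(\bar q_E(r),r)\,dr,$$
with $P_L$ defined symmetrically and empty rows or columns contributing zero. Put $\Lambda_i^t=(1-t)G+tP_i$.

The expected gain is $W=G(g_F+g_L)$, and the expected balance of the account is $R=P_F(g_F)+P_L(g_L)$. We work with
$$\mathcal L_t=(1-t)W+tR=\Lambda_F^t(g_F)+\Lambda_L^t(g_L).$$

**Lemma 1.** *Suppose that some lottery has $R>0$, and that for every $t\in[0,1)$ some lottery has $\mathcal L_t\ge(1-t)S$. Then $SB\ge S$.*

*Proof.* The pairs $(W,R)$ form a bounded convex set containing a point with $R>0$. Let $W^*=\sup\{W:R\ge0\}$. By the Lagrange multiplier theorem there is $\lambda\ge0$ such that $W+\lambda R\le W^*$ on the whole set. Taking $t=\lambda/(1+\lambda)$ gives $W^*\ge S$.

We remove the account by a standard device (see [16]). Given a lottery with $R\ge0$, let $y_F(q)$ and $y_L(r)$ be the expected payments conditional on the SP's own report. Let SP$_F$ instead pay SP$_L$ the amount $y_F(q)-y_L(r)+\mathbb E y_L$. The conditional expected payments become $y_F(q)$ and $y_L(r)-R$. Incentives are unchanged and no rank is worse off, so this mechanism is feasible. Hence $SB\ge W^*$. ∎

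### B.2 Contractions

Fix a down-set $D$, with frontier functions $\bar q,\bar r$, and write $\langle w\rangle=\int_Dw$. For $\lambda,\lambda'\in(0,1]$, let
$$D(\lambda,\lambda')=\{(\lambda q,\lambda'r):(q,r)\in D\}\subseteq D .$$
For $\alpha\in(0,1)$ and $\kappa=1-\alpha$, we use the following lotteries, in which $u\in(0,1)$.

- $T_\alpha$, the two-sided contraction of [6], draws $u$ with density $u^{-\alpha}(1-u)^{-\alpha}/B_\alpha$ and uses $D(u^\alpha,(1-u)^\alpha)$.
- $O^F_\alpha$ draws $u$ with density $\kappa u^{-\alpha}$ and uses $D(u^\alpha,1)$. Note that $\mathbb E\,u^\alpha=\kappa$.
- $O^L_\alpha$ is the mirror image of $O^F_\alpha$, and $O_\alpha$ is their even mixture.

Since $u^\alpha+(1-u)^\alpha\ge1$, we have $u^{-\alpha}(1-u)^{-\alpha}\le u^{-\alpha}+(1-u)^{-\alpha}$. Therefore
$$1/B_\alpha\ge\kappa/2. \tag{1}$$

**Lemma 2.** *The following statements and their mirror images hold.*

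- *(a) Under $T_\alpha$, $\Lambda^\alpha_F(w)\ge\langle w\rangle/B_\alpha$ if $w$ is nonincreasing in $r$.*
- *(b) Under $O^F_\alpha$, $\Lambda^t_F(w)\ge(1-t)\langle w\rangle$ if $t\ge\alpha$ and $w\ge0$ on $D$.*
- *(c) Under $O^F_\alpha$, $G(w)\ge\kappa\langle w\rangle$ if $w$ is nonincreasing in $q$.*

*Proof.* For the set $D(u^\alpha,\lambda')$, a change of variables gives
$$\Lambda_F^\alpha(w)=\lambda'\int_0^1\Big[\kappa\int_0^{u^\alpha\bar q(r)}w(q,\lambda'r)\,dq+\alpha u^\alpha\bar q(r)\,w\big(u^\alpha\bar q(r),\lambda'r\big)\Big]dr .$$
Let $N(u,r)$ denote the bracket at $\lambda'=1$. Then $u^{-\alpha}N(u,r)$ is almost everywhere the derivative of the absolutely continuous function
$$u\mapsto u^\kappa\int_0^{u^\alpha\bar q(r)}w(q,r)\,dq .$$
Consequently
$$\int_0^1\!\!\int_0^1u^{-\alpha}N(u,r)\,du\,dr=\langle w\rangle. \tag{2}$$

In (a), the bracket is at least $N(u,r)$, and the factor $\lambda'=(1-u)^\alpha$ cancels against the density. So (2) proves (a).

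Under $O^F_\alpha$, (2) gives $\Lambda_F^\alpha(w)=\kappa\langle w\rangle$. If $w\ge0$ on $D$, then $G(w)\le\langle w\rangle$. Hence
$$\Lambda_F^t(w)=\frac t\alpha\Lambda_F^\alpha(w)-\Big(\frac t\alpha-1\Big)G(w)\ge(1-t)\langle w\rangle,$$
which is (b).

Finally, $G(w)=\mathbb E\big[u^\alpha\int_Dw(u^\alpha q,r)\,dq\,dr\big]$, which gives (c). ∎

### B.3 The guarantee in Theorem 3

If $\eta=1$, then (R2) and (R3) make $\tau$ constant. By (R1), $V_L\le\tau\le V_F$ when $v_F\ge v_L$, and the inequalities reverse otherwise. The argument of Theorem 2 then gives $SB=FB$.

Now let $\eta<1$ and $\theta=1/(1+\eta)$.

**Step 1: splitting the values.** By (R2) and (R3), each $V_i$ is nonincreasing in the rival's strength. If $v_F\ge v_L$, then
$$V_F\ge\tau(v_F)\ge\tau(v_L)\ge V_L,$$
and the inequalities reverse otherwise. Thus $FB=\langle g_F+g_L\rangle$ for the down-set $D=\{Q_F(q)\ge Q_L(r)\}$. By left-continuity, $D$ contains the endpoints of its nonempty rows and columns.

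Define
$$h_F(q)=\frac{1+\eta}{1-\eta}\,\tau(v_F),\qquad h_L(r)=-\frac{1+\eta}{1-\eta}\,\tau(v_L),\qquad h=h_F+h_L,$$
and the remainders
$$f_F=g_F-\theta h_F-(1-\theta)h_L=V_F(v_F,v_L)-\frac{\tau(v_F)-\eta\tau(v_L)}{1-\eta},$$
$$f_L=g_L-\theta h_L-(1-\theta)h_F=\frac{\tau(v_L)-\eta\tau(v_F)}{1-\eta}-V_L(v_L,v_F).$$
The functions $h_F,h_L$ are nonincreasing, and $h\ge0$ on $D$. Both remainders vanish when $v_F=v_L$. By (R3), $f_F$ is nonincreasing in $v_L$ and $f_L$ is nondecreasing in $v_F$. Hence both are nonnegative on $D$, $f_F$ is nonincreasing in $r$, and $f_L$ is nonincreasing in $q$.

Put $H=\langle h\rangle\ge0$ and $K=\langle f_F+f_L\rangle\ge0$, so that $FB=H+K$.

Since $h_L$ depends only on $r$, every lottery has $P_F(h_L)=G(h_L)$. Likewise $P_L(h_F)=G(h_F)$. With $\sigma=t\theta$, it follows that
$$\mathcal L_t=\underbrace{\Lambda_F^\sigma(h_F)+\Lambda_L^\sigma(h_L)}_{\mathcal H}+\underbrace{\Lambda_F^t(f_F)+\Lambda_L^t(f_L)}_{\mathcal K}, \tag{3}$$
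$$\mathcal H=\Lambda_F^\sigma(h)-\sigma\,[\,G(h_L)-P_L(h_L)\,]. \tag{4}$$
At the top of each nonempty column, $h\ge0$ gives $h_L(\bar r(q))\ge-h_F(q)$. So for the set $D(\lambda,1)$,
$$G(h_L)-P_L(h_L)=\lambda\Big[\langle h_L\rangle-\int_0^1\bar r(q)\,h_L(\bar r(q))\,dq\Big]\le\lambda H. \tag{5}$$

**Step 2: a positive balance.** Suppose $H=0$. Applying (3)–(5) to $D$ itself with $t=1$ gives $R\ge0$. The last step in the proof of Lemma 1 then gives $SB=FB$.

Suppose instead $H>0$, and choose $(q_0,r_0)\in D$ with $h(q_0,r_0)>0$. The rectangle $(0,q_0]\times(0,r_0]$ has $R\ge q_0r_0\,h(q_0,r_0)>0$.

By Lemma 1, it remains to find, for each $t\in[0,1)$, a lottery with
$$\mathcal L_t\ge(1-t)\frac{1+\eta}2(H+K). \tag{6}$$
For $t=0$ the set $D$ suffices. Let $t>0$.

**Step 3: the one-sided bound.** Let $0<\alpha\le\sigma$ and $\kappa=1-\alpha$. Under $O^F_\alpha$, equations (4), (5) and Lemma 2(b) give $\mathcal H\ge(1-\sigma-\sigma\kappa)H$. Lemma 2(b) also gives $\Lambda_F^t(f_F)\ge(1-t)\langle f_F\rangle$. By Lemma 2(c),
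$$\Lambda_L^t(f_L)\ge(1-t)G(f_L)\ge(1-t)\kappa\langle f_L\rangle .$$
Averaging with the mirror image, we obtain
$$\text{under }O_\alpha:\qquad\mathcal L_t\ge(1-\sigma-\sigma\kappa)H+(1-t)\frac{1+\kappa}2K. \tag{7}$$

**Step 4: the two-sided bound.** Let $\alpha=\sigma$ and $\kappa=1-\sigma$. Under $T_\sigma$, Lemma 2(a) and (1) give $\mathcal H\ge H/B_\sigma\ge\kappa H/2$. Because $f_i\ge0$ on $D$ and $t\ge\sigma$,
$$\Lambda_i^t(f_i)\ge\frac{1-t}{\kappa}\Lambda_i^\sigma(f_i)\ge\frac{1-t}2\langle f_i\rangle,$$
where the last inequality again uses Lemma 2(a) and (1). Therefore
$$\text{under }T_\sigma:\qquad\mathcal L_t\ge\frac\kappa2H+\frac{1-t}2K. \tag{8}$$

**Step 5: the mixture.** If $\sigma\ge1-\eta$, then $\eta>0$, and we use $O_{1-\eta}$. In (7), $\kappa=\eta$ and $1-\sigma-\sigma\eta=1-t$, so (6) holds.

If $\sigma<1-\eta$, put $\kappa=1-\sigma>\eta$. Use $O_\sigma$ with probability $\eta/\kappa$, and $T_\sigma$ otherwise. By (7) and (8), the coefficient of $K$ is
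$$(1-t)\Big[\frac\eta\kappa\cdot\frac{1+\kappa}2+\Big(1-\frac\eta\kappa\Big)\frac12\Big]=(1-t)\frac{1+\eta}2 .$$
We have $1-t=\kappa-\eta+\eta\kappa$ and $\kappa\ge1-t$. So the coefficient of $H$ is
$$\frac\eta\kappa\,\kappa^2+\Big(1-\frac\eta\kappa\Big)\frac\kappa2=\frac{1-t+\eta\kappa}2\ge(1-t)\frac{1+\eta}2 .$$
This proves (6). ∎

### B.4 The guarantees in Theorems 4 and 5

In each case the efficient set $D$ handles $t=0$ in Lemma 1.

**Theorem 4.** Here $f_F=f_L=0$ and $H=FB$. Step 4 gives $\mathcal L_t\ge FB/B_\sigma\ge(1-t)\varrho(\eta)FB$, since $t=(1+\eta)\sigma$. Apply Step 2 and Lemma 1. ∎

**Theorem 5(1).** Both $g_F$ and $g_L$ are nonincreasing in both ranks, so $D=\{g_F+g_L\ge0\}$ is a down-set. Under $T_t$, Lemma 2(a) and (1) give $\mathcal L_t\ge FB/B_t\ge(1-t)FB/2$. If $FB>0$, a rectangle whose outer corner has $g_F+g_L>0$ has $R>0$. Apply Lemma 1. ∎

**Theorem 5(2).** Use the definitions in B.3 with $\eta=0$, so that $\sigma=t$. Steps 1 and 2 remain valid, except that the remainders are now only known to be nonnegative on $D$. Dropping the estimates that used their monotonicity leaves
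$$\text{under }O_t:\quad \mathcal L_t\ge(1-t)^2H+\frac{1-t}2K,\qquad\quad\text{under }T_t:\quad \mathcal L_t\ge\frac{1-t}2H .$$
The even mixture has $\mathcal L_t\ge(1-t)FB/4$. Apply Lemma 1. ∎

## Appendix C: Proofs of Tightness

**Lemma 3.** *Assume (R1). For $t\in[0,1)$, define almost everywhere*
$$\ell_t=g_F+g_L-t\big(q\,|\partial_qg_F|+r\,|\partial_rg_L|\big).$$
*Then $(1-t)SB\le\int\ell_t^+$.*

*Proof.* Let $U_F(q)\ge0$ be the expected gain of rank $q$ in a feasible mechanism. A rank $q'<q$ can report $q$, so
$$U_F(q')-U_F(q)\ge\int_0^1\chi(q,r)\,[g_F(q',r)-g_F(q,r)]\,dr\ge0 .$$
Thus $U_F$ is nonincreasing. By Fatou's lemma, $-U_F'(q)\ge\int\chi\,|\partial_qg_F|\,dr$ almost everywhere. Hence
$$\mathbb EU_F\ge\int_0^1q\,(-U_F'(q))\,dq\ge\int\chi\,q\,|\partial_qg_F| .$$
The same holds for SP$_L$. The payments cancel, so the mechanism's gain $W$ equals $\mathbb EU_F+\mathbb EU_L$. Therefore
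$$(1-t)W=W-t(\mathbb EU_F+\mathbb EU_L)\le\int\chi\,\ell_t\le\int\ell_t^+ .\qquad∎$$

For $\alpha,\epsilon\in(0,1)$, let $\xi(q)=\min\{1,(\epsilon/q)^{1/\alpha}\}$. This function satisfies
$$\xi(q)-\alpha q|\xi'(q)|=\mathbf 1_{\{q\le\epsilon\}}\ \text{ a.e.},\qquad \lim_{\epsilon\to0}\frac1\epsilon\int_\epsilon^1\xi=\frac\alpha{1-\alpha}. \tag{9}$$

### C.1 Tightness in Theorem 3

The case $\eta=1$ is immediate, so let $\eta<1$. On $J=[0,3]$ define
$$\psi(v)=\min\{1,(v-1)^+\},\qquad M(v,v')=\max\{\psi(v),\ \min(v,1)-v'\},$$
$$V_F(v,v')=M(v,v')-\eta\psi(v'),\qquad V_L(v,v')=1-M(3-v,3-v')-\eta\psi(v').$$
The function $M$ is nondecreasing in $v$ and nonincreasing in $v'$. Also $M(v,v)=\psi(v)=1-\psi(3-v)$. Hence (R1)–(R3) hold with $\tau=(1-\eta)\psi$.

Let $v_F=3$ for $q\le\epsilon$, and $v_F=\xi(q)$ otherwise. Let $v_L=0$ for $r\le\epsilon$, and $v_L=3-\xi(r)$ otherwise. Substitution and (9) give the following values.

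| Region | $g_F$ | $g_L$ | $\ell_\alpha$ |
|---|---|---|---|
| $q\le\epsilon,\ r\le\epsilon$ | $1$ | $\eta$ | $1+\eta$ |
| $q>\epsilon,\ r\le\epsilon$ | $\xi(q)$ | $0$ | $0$ |
| $q\le\epsilon,\ r>\epsilon$ | $1-\eta$ | $\xi(r)-1+\eta$ | $0$ |
| $q>\epsilon,\ r>\epsilon$ | $-\eta$ | $-1$ | $-1-\eta$ |

Lemma 3 gives $SB\le(1+\eta)\epsilon^2/(1-\alpha)$. By (9), $FB/\epsilon^2\to1+\eta+2\alpha/(1-\alpha)$. Therefore
$$\limsup_{\epsilon\to0}\frac{SB}{FB}\le\frac{1+\eta}{(1+\eta)(1-\alpha)+2\alpha},$$
which tends to $(1+\eta)/2$ as $\alpha\to1$. ∎

### C.2 Tightness in Theorem 4, and Theorem 5(3)

Neither $FB$ nor $\ell_t$ changes when a common constant is added to $V_F$ and $V_L$. After rescaling, we may therefore take $J=[0,1]$ and $V_i=v-\eta v'$. We allow $-1<\eta<1$.

Choose $\alpha\in(0,1)$ with $t=(1+\eta)\alpha<1$, and let $v_F=\xi(q)$ and $v_L=1-\xi(r)$. By (9),
$$\ell_t=(1+\eta)\big(\mathbf 1_{\{q\le\epsilon\}}+\mathbf 1_{\{r\le\epsilon\}}-1\big),$$
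so $SB\le(1+\eta)\epsilon^2/(1-t)$. On the other hand,
$$\frac{FB}{1+\eta}=\int_0^1\Pr(v_F>u)\Pr(v_L<u)\,du=\int_0^1\min\{1,\epsilon u^{-\alpha}\}\min\{1,\epsilon(1-u)^{-\alpha}\}\,du .$$
By monotone convergence, $FB/\epsilon^2\to(1+\eta)B_\alpha$. Thus
$$\inf\frac{SB}{FB}\le\frac1{(1-(1+\eta)\alpha)B_\alpha}.$$

For $\eta\ge0$, taking the infimum over $\alpha$ gives $\varrho(\eta)$. Jensen's inequality gives $B_\alpha\ge e^{2\alpha}$. Since $1+\eta<2$, small $\alpha>0$ shows that $\varrho(\eta)<1$.

For $\eta=-\delta<0$, let $\alpha\to1$. Then $1-(1+\eta)\alpha\to\delta$ and $B_\alpha\to\infty$, so the infimum is $0$. ∎

### C.3 Tightness in Theorem 5(1) and (2)

Part (1) is tight by C.1 with $\eta=0$.

For part (2), let $J=[0,1]$, fix $d\in(0,1/2)$, and define
$$V_F(v,v')=\begin{cases}1,&0<v'<\min(v,d),\\ v,&\text{otherwise,}\end{cases}\qquad 
V_L(v,v')=\begin{cases}0,&\max(v,1-d)<v'<1,\\ v,&\text{otherwise.}\end{cases}$$
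The hypotheses of part (2) hold with $\tau(v)=v$. Use the priors of C.2, with $\epsilon$ small.

By (9), $\ell_\alpha=\mathbf 1_{S_F}+\mathbf 1_{S_L}-1$ almost everywhere, where
$$S_F=\{v_F=1\}\cup\{0<v_L<\min(v_F,d)\},$$
$$S_L=\{v_L=0\}\cup\{\max(v_L,1-d)<v_F<1\}.$$
The intersection of these sets is
$$\{v_F=1,\ v_L=0\}\cup\{0<v_L<d,\ 1-d<v_F<1\}.$$
So Lemma 3 gives
$$(1-\alpha)SB\le\epsilon^2\Big[1+\big((1-d)^{-\alpha}-1\big)^2\Big]\le\epsilon^2\Big[1+\frac{d^2}{(1-d)^2}\Big]. \tag{10}$$

We bound $FB$ from below using four disjoint events. By (9), the events $\{v_L=0,\ v_F<1\}$ and $\{v_F=1,\ v_L>0\}$ each contribute $\epsilon^2\big(\alpha/(1-\alpha)+o(1)\big)$.

On the event $\{0<v_L<v_F<d\}$ the joint gain is at least $1-d$. Its probability, divided by $\epsilon^2$, tends to
$$\int_0^d\alpha u^{-\alpha-1}\big((1-u)^{-\alpha}-1\big)\,du\ \ge\ \frac{\alpha^2d^{1-\alpha}}{1-\alpha}.$$
The same holds for $\{1-d<v_L<v_F<1\}$. Hence
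$$\liminf_{\epsilon\to0}\frac{(1-\alpha)FB}{\epsilon^2}\ge2\alpha+2(1-d)\alpha^2d^{1-\alpha}. \tag{11}$$
Divide (10) by (11), let $\alpha\to1$, and then let $d\to0$. The resulting upper bound tends to $1/4$. ∎

## Appendix D: Proofs of the Corollaries

**Corollary 1.** Put $\beta=1+\mu$. In the interior, $\tilde n_i=Y_i-\beta p_i+p_j$, where $Y_i=\mu k+(1+\mu bI_L)a_i$ and $a_i$ is the spectrum share of SP$_i$. The first-order conditions give the profit $\beta m_i^2$, with
$$m_i=\frac{2\beta Y_i+Y_j+(2\beta^2-1)v_i-\beta v_j}{4\beta^2-1}.$$
The profits are convex in $a$, so an all-or-nothing lease is optimal under complete information.

Obtaining the block raises $m_i$ by the constant $e=(1+\mu bI_L)/(2\beta+1)$. Thus $V_i=\beta e\,(2m_i|_{a_i=0}+e)$. This has the form in Theorem 4 with $\eta=\beta/(2\beta^2-1)\in(0,1)$. ∎

**Corollary 2.** The profit from an exclusive base is $X(v_i+\gamma a_i)$, where
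$$X(w)=\mu\,\sup_{y}\ (w+y)^+\Pr(\varepsilon\ge y).$$
This function is convex, with slopes in $[0,\mu]$. Together with Theorem 1, this makes the joint profit convex in $a$. Moreover, $Y(v)=X(v+\gamma)-X(v)$ is nondecreasing with slopes at most $\mu$.

Let $C(\Delta)=\pi_L(\Delta+1)-\pi_L(\Delta)$. Symmetry of $\phi$ gives $\pi_F(z)=\pi_L(1-z)$. Hence both SPs have
$$V_i(v,v')=C(v-v')+Y(v),\qquad\tau(v)=C(0)+Y(v).$$
Conditions (R1) and (R2) hold. The slope in $v'$ of the expression in (R3) is at most $-(1-\eta)c+\eta\mu$, which vanishes at $\eta=c/(c+\mu)$. Theorem 3 gives the claim. ∎

## References

[1] X. Chen, S. Sarkar and M. H. Lotfi, "The interplay of competition and cooperation among service providers (Part II)," arXiv:1906.01187, 2019.

[2] X. Chen, M. H. Lotfi and S. Sarkar, "The interplay of competition and cooperation among service providers (Part I)," arXiv:1905.13423, 2019.

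[3] R. B. Myerson and M. A. Satterthwaite, "Efficient mechanisms for bilateral trading," *Journal of Economic Theory*, vol. 29, 1983.

[4] Y. Deng, J. Mao, B. Sivan and K. Wang, "Approximately efficient bilateral trade," *Proc. STOC*, 2022.

[5] Z. Liu, Y. Qin, Z. Ren and Z. Wang, "Second-best bilateral trade is 1/2 efficient," arXiv:2606.03849, 2026.

[6] X. Bei, B. Li, W. Wu and S. Zhou, "Second-best gains from trade in matching markets," arXiv:2609.18724, 2026.

[7] Z. Liu, Y. Qin and Z. Wang, "From bilateral trade to matching markets: Sharp gains from trade," arXiv:2609.30702, 2026.

[8] D. Bergemann, Y. Cai, K. Wang, J. Wu and R. Xu, "Second-best trade is half efficient in multidimensional markets," arXiv:2611.14489, 2026.

[9] K. Fieseler, T. Kittsteiner and B. Moldovanu, "Partnerships, lemons, and efficient trade," *Journal of Economic Theory*, vol. 113, 2003.

[10] G. A. Akerlof, "The market for 'lemons': Quality uncertainty and the market mechanism," *Quarterly Journal of Economics*, vol. 84, 1970.

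[11] S. Dobzinski, A. Eden, K. Goldner, A. Shaulker and T. Tsilivis, "Bilateral trade with interdependent values: Information vs. approximation," *Proc. ACM EC*, 2025.

[12] P. Jehiel and B. Moldovanu, "Auctions with downstream interaction among buyers," *RAND Journal of Economics*, vol. 31, 2000.

[13] P. Rey and D. Salant, "Allocating essential inputs," working paper, 2024.

[14] M. Bagnoli and T. Bergstrom, "Log-concave probability and its applications," *Economic Theory*, vol. 26, 2005.

[15] A. Caplin and B. Nalebuff, "Aggregation and imperfect competition: On the existence of equilibrium," *Econometrica*, vol. 59, 1991.

[16] T. Börgers and P. Norman, "A note on budget balance under interim participation constraints: The case of independent types," *Economic Theory*, vol. 39, 2009.
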